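# Covariance estimation for distributions with two moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava and Vershynin proved that $O(n)$ independent samples suffice to estimate an $n$-dimensional covariance matrix in the operator norm, provided that the squared norms of all $k$-dimensional marginals have tails $O(t^{-1-\eta})$ for $t\gtrsim k$ and some $\eta>0$. We remove $\eta$ and find the exact assumption. A linear sample size suffices for all marginals if and only if these squared norms satisfy a uniform integrability condition. More precisely, we determine the worst error over all marginals up to an absolute constant, for every isotropic distribution and every oversampling ratio. The same formula holds when each distribution is chosen adaptively from a given class. Under the original assumption with $\eta\ne1$, we show that the optimal sample size for accuracy $\varepsilon$ is $n\varepsilon^{-2}+\varepsilon^{-1-1/\eta}$, in place of $n\varepsilon^{-2-2/\eta}$. The proof applies a barrier argument to most of the sample and orthogonalizes the few vectors that would disturb the barrier.

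## 1. Introduction

### 1.1. The covariance estimation problem

Let $X$ be a random vector in $\mathbb R^n$ and let $\Sigma=\mathbb EXX^\top$, which is the covariance matrix when $X$ is centered. From a sample $X_1,\dots,X_N$ one forms
$$\Sigma_N=\frac1N\sum_{i=1}^NX_iX_i^\top .$$
How large must $N$ be to ensure $\|\Sigma_N-\Sigma\|\le\varepsilon\|\Sigma\|$ in the operator norm? For invertible $\Sigma$ we have $\|\Sigma_N-\Sigma\|\le\|\Sigma\|\,\|\Sigma^{-1/2}\Sigma_N\Sigma^{-1/2}-I\|$. It is therefore enough to prove upper bounds for *isotropic* distributions, those with $\Sigma=I$.

Throughout, $P$ denotes a nonzero orthogonal projection, $v$ a unit vector, and $C,c$ positive absolute constants.

### 1.2. Sampling from isotropic distributions

Rudelson [14] showed that $N=O(n\log n)$ suffices when $\|X\|_2=O(\sqrt n)$. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2] obtained $N=O(n)$ for log-concave distributions. Srivastava and Vershynin [15] reached heavy tails through the *strong regularity assumption*: for some $C_0\ge1$, $\eta>0$ and all $P$,
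$$\mathbb P\{\|PX\|_2^2>t\}\le C_0t^{-1-\eta}\qquad\text{for }t>C_0\operatorname{rank}P.\tag{SR}$$
Their main theorem gives $\mathbb E\|\Sigma_N-I\|\le\varepsilon$ for independent samples of size $N\ge C(C_0,\eta)\,\varepsilon^{-2-2/\eta}n$. They also raised the problem of describing the distributions for which $N=O(n)$.

Later work [12, 8, 16] used moments of one-dimensional marginals together with the lengths of the sample vectors. Tikhomirov [16] proved that if $X$ is centered and isotropic, $\sup_v\mathbb E|\langle X,v\rangle|^p\le L$ with $p>2$, and $N\ge2n$, then with probability at least $1-1/n$,
$$\|\Sigma_N-I\|\le C(p,L)\Big[\frac{\max_i\|X_i\|_2^2}N+\Big(\frac nN\Big)^{1-2/p}\log^4\frac Nn+\Big(\frac nN\Big)^{1-2/\min(p,4)}\Big].\tag{1.1}$$
Dimension-free versions for $p>4$ appear in [1, 9]. Chafaï and Tikhomirov [6] obtained the Bai–Yin upper edge from projection tails of order $t^{-2}$. All these results on linear sample size need a moment of order greater than two. For the smallest eigenvalue alone, Yaskov [18] showed that truncated moments of one-dimensional marginals are enough.

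Our main result needs no moment beyond the second. For a nonempty class $\mathcal M$ of isotropic distributions on $\mathbb R^n$ and $b>0$, define
$$
\begin{aligned}
\psi(b)&=\sup\ \mathbb E\min\big(\langle X,v\rangle^2,\ \langle X,v\rangle^4/b\big),\\
\tau(b)&=\sup\ \sup_{t\ge b\operatorname{rank}P}\ t\,\mathbb P\{\|PX\|_2^2>t\},\\
\bar\tau(b)&=\sup\ \mathbb E\,\|PX\|_2^2\,\mathbf 1\{\|PX\|_2^2>b\operatorname{rank}P\}.
\end{aligned}
$$
The outer suprema run over all distributions in $\mathcal M$ and all $v$ or $P$. The three functions are nonincreasing, and $\tau\le\bar\tau$.

We call $X_1,\dots,X_N$ an *adapted sample from $\mathcal M$* if it is adapted to a filtration $(\mathcal F_i)$ and the conditional distribution of each $X_i$ given $\mathcal F_{i-1}$ belongs to $\mathcal M$ almost surely. Independent samples are a special case.

**Theorem 1.1.** *For every adapted sample from $\mathcal M$ and all $b,t>0$,*
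$$\mathbb P\{\|\Sigma_N-I\|>t\}\le\frac Ct\Big(\frac{bn}N+\psi(b)+\tau(b)\Big),\tag{1.2}$$
$$\mathbb E\|\Sigma_N-I\|\le C\Big(\frac{bn}N+\psi(b)+\bar\tau(b)\Big).\tag{1.3}$$

Isotropy gives, for every $s>0$,
$$\psi(b)\le\frac sb+\sup\mathbb E\langle X,v\rangle^2\mathbf 1\{\langle X,v\rangle^2>s\}\le\frac sb+\bar\tau(s).\tag{1.4}$$
Choosing $b=\sqrt{sN/n}$ in (1.3), we get
$$\mathbb E\|\Sigma_N-I\|\le C\Big(\sqrt{\frac{sn}N}+\bar\tau(s)\Big)\qquad\text{for }N\ge sn.$$

*Remark (The endpoint of (SR)).* The last bound shows that $N=O(n)$ still suffices if $t^{-1-\eta}$ in (SR) is replaced by any nonincreasing function integrable at infinity, such as $1/(t\log^2t)$. Even with $\eta=0$, inequality (1.2) gives $\mathbb P\{\|\Sigma_N-I\|>t\}\le CC_0/t$ for $N\ge n$.

### 1.3. Optimality of the assumptions

Assumption (SR) passes to marginals. The theorem of [15] therefore says that *every* $k$-dimensional marginal can be estimated from $O(k)$ samples. For this property, Theorem 1.1 has a converse.

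Fix $K\ge1$ and put $\delta=1/400$. Consider all i.i.d. samples from distributions in $\mathcal M$, all projections $P$, and all sizes $N\ge K\operatorname{rank}P$. Let $\mathcal E(K)$ be the supremum of $\mathbb E\|P(\Sigma_N-I)P\|$ over these choices. Let $\mathcal Q(K)$ be the least $\varepsilon$ such that $\mathbb P\{\|P(\Sigma_N-I)P\|>\varepsilon\}\le\delta$ for all of them.

**Theorem 1.2 (Two-sided estimate).** *For $n\ge2$, every class $\mathcal M$ and every $K\ge1$,*
$$\mathcal Q(K)\asymp\inf_{b>0}\Big(\frac bK+\psi(b)+\tau(b)\Big),\qquad \mathcal E(K)\asymp\inf_{b>0}\Big(\frac bK+\psi(b)+\bar\tau(b)\Big),$$
*with absolute constants. The same holds if adapted samples are allowed in the definitions of $\mathcal Q$ and $\mathcal E$.*

The class may consist of a single distribution. The theorem says that there are only two obstructions: slow convergence in a single direction, measured by $\psi$, and one long sample vector in some marginal, measured by $\tau$ or $\bar\tau$. Choosing the distributions adaptively increases the worst error by at most a constant factor.

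**Corollary 1.3 (Linear sample size).** *Consider a family of isotropic distributions of arbitrary dimensions, and define $\tau,\bar\tau$ by suprema over the whole family.*

1. *We have $\bar\tau(b)\to0$ as $b\to\infty$ if and only if, for each $\varepsilon>0$, there is $K$ such that $\mathbb E\|P(\Sigma_N-I)P\|\le\varepsilon$ for all members of the family, all $P$ and all $N\ge K\operatorname{rank}P$.*
2. *The same property with the conclusion $\mathbb P\{\|P(\Sigma_N-I)P\|>\varepsilon\}\le\varepsilon$ holds if and only if $\tau(b)\to0$ and the variables $\langle X,v\rangle^2$ are uniformly integrable.*

*Both statements hold for i.i.d. samples and for adapted samples.*

This solves the problem raised in [15] in the form that includes all marginals. We do not characterize the weaker property that concerns $P=I$ only. In particular, Theorem 1.1 does not contain (1.1), whose hypotheses are incomparable with ours.

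*Remark (One-dimensional marginals are not enough).* Estimate (1.1) has no analogue under uniform integrability alone. For $n\ge3$, let $X$ be uniform on $\{\pm\sqrt n\,e_j\}$ with probability $1/\log n$, and uniform on the sphere of radius $\sqrt n$ otherwise. Then $\mathbb E\langle X,v\rangle^2\mathbf 1\{\langle X,v\rangle^2>s\}$ vanishes for $n\le s$, and is at most $1/\log s+3/s$ for $n>s>1$. So the squared marginals are uniformly integrable, and $\|X\|_2=\sqrt n$. Yet for fixed $K,m$ and $N=Kn$, some vector $\sqrt n\,e_j$ is drawn at least $m$ times with probability tending to one. Hence $\|\Sigma_N\|\to\infty$ in probability.

### 1.4. The sample size under strong regularity

Under (SR) we determine the error for the full matrix as well. Put
$$R_\eta(N)=\begin{cases}N^{-\eta/(1+\eta)},&\eta<1,\\ \sqrt{\log(eN)/N},&\eta=1,\\ N^{-1/2},&\eta>1.\end{cases}$$

**Theorem 1.4 (Optimal rate).** *For every adapted sample of size $N\ge n$ from the isotropic distributions satisfying (SR),*
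$$\mathbb E\|\Sigma_N-I\|\le C(C_0,\eta)\Big(\sqrt{\frac nN}+R_\eta(N)\Big).$$
*For each $\eta>0$ there is $C_0$ such that, in every dimension, i.i.d. samples from some isotropic distribution satisfying (SR) obey the reverse inequality with a constant $c(\eta)>0$.*

For $\eta\ne1$, the optimal sample size is thus of order $n\varepsilon^{-2}+\varepsilon^{-1-1/\eta}$. The coefficient of $n$ has the Gaussian order, however small $\eta$ is. For i.i.d. samples and $\eta>1$, the rate $\sqrt{n/N}$ in probability already follows from (1.1). For $\eta\le1$, that estimate gives only powers of $n/N$ with exponent below $\eta/(1+\eta)$.

### 1.5. Sampling under a variance bound

Suppose that $\operatorname{Var}\|PX\|_2^2\le\beta\operatorname{rank}P$ for all $P$, where $\beta\ge1$. Then $\psi(b)\le2\beta/b$. If $b\ge2$ and $a>bk$, then $a\le4(a-k)^2/(bk)$, so $\bar\tau(b)\le4\beta/b$. With $b=2\sqrt{\beta N/n}$, Theorem 1.1 gives
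$$\mathbb E\|\Sigma_N-I\|\le C\sqrt{\beta n/N}\qquad(N\ge n)$$
for adapted samples. This covers isotropic vectors whose coordinates are centered, 4-wise independent, and have bounded fourth moments. The corresponding application in [15] needs independent coordinates with $4+\varepsilon$ moments.

### 1.6. The argument: a barrier with exceptions

The proof in [15] randomizes the barrier method of Batson, Spielman and Srivastava [5]. It follows a soft spectral edge as the sample vectors arrive, so its edge estimates use only conditional distributions. Each dyadic scale of the spectrum contributes a tail term to the expected shift of the edge. The assumption $\eta>0$ makes these terms summable.

We avoid this sum. A vector with a large component in one of the leading eigenspaces is declared *exceptional* and is withheld from the barrier. The remaining vectors are controlled by a steeper barrier, built from a power of the resolvent. Its steepness leaves enough room to keep the number of exceptional vectors of order at most $\sqrt n$.

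The exceptional vectors therefore span a small subspace, and the regularity assumption can be applied to this subspace. Gram–Schmidt orthogonalization then bounds their total contribution at once, with no sum over scales.

Barriers of this form, and their analysis by the Lieb–Thirring inequality, come from Allen-Zhu, Liao and Orecchia [3] and Lee and Sun [11]. Deriving martingale bounds from pathwise inequalities is in the spirit of Rakhlin and Sridharan [13]. Near-orthogonality of sample vectors is exploited in a different way by the coloring argument of [16].

### 1.7. Organization of the paper

Section 2 states a general martingale inequality, deduces Theorem 1.1, and reduces the inequality to two propositions. These are proved in Sections 3 and 4. Section 5 proves Theorem 1.2 and Corollary 1.3, and Section 6 proves Theorem 1.4.

## 2. A martingale inequality

We write $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ for conditioning on $\mathcal F_{i-1}$. Our assumptions concern regular conditional distributions, so they may be applied to $\mathcal F_{i-1}$-measurable projections. Isotropy is not needed in the next theorem.

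**Theorem 2.1 (Rank-one martingales).** *Let $X_1,\dots,X_N$ be adapted, square integrable random vectors in $\mathbb R^n$. Let $\alpha\in(0,1]$ and $b,\omega>0$, and put $t_k=b(k/n)^\alpha$ for $k\ge0$. Suppose that almost surely the conditional distribution of each $X_i$ satisfies, for every $k\ge1$ and every $P$ of rank $k$,*
$$\mathbb P\{\|PX\|_2^2>t\}\le\omega/t\qquad\text{for }t\ge t_k,\tag{R1}$$
$$\mathbb E\langle X,v\rangle^2\min\big(1,\|PX\|_2^2/t_k\big)\le\omega\qquad\text{for unit }v\in\operatorname{range}P.\tag{R2}$$
*Set*
$$S_m=\sum_{i\le m}\big(X_iX_i^\top-\mathbb E_{i-1}X_iX_i^\top\big),\qquad S^*=\max_{m\le N}\|S_m\|,\qquad\Lambda=\frac b\alpha+N\omega .$$
*Then, for all $t>0$,*
$$\mathbb P\{S^*>t\}\le\frac{C\Lambda}t,\qquad \mathbb ES^*\le C\Big(\Lambda+\mathbb E\max_i\|X_i\|_2^2\Big).$$

*Remark.* For isotropic vectors with $\|X_i\|_2^2\le L$, one may take $\alpha=1/\log(en)$, $b=eL+\sqrt{\alpha NL}$ and $\omega=eL/b$. This recovers the bound $\sqrt{NL\log(en)}+L\log(en)$ of Rudelson's theorem and of the matrix Freedman inequality [17]. Theorem 1.1 is the other extreme, $\alpha=1$.

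**Proof of Theorem 1.1.** Apply Theorem 2.1 with $\alpha=1$, with $bn$ in place of $b$, and with $\omega=3\psi(b)+\tau(b)$. Then $t_k=bk$, and (R1) holds by the definition of $\tau$.

To check (R2), put $h_b(z)=\min(z,z^2/b)$, $Z=\langle X,v\rangle^2$ and $\bar Z=\|PX\|_2^2/k$. Then
$$Z\min(1,\bar Z/b)\le h_b(\max(Z,\bar Z))\le h_b(Z)+h_b(\bar Z).$$
The function $h_b$ lies between the convex function $z^2/(z+b)$ and twice that function. Since $\bar Z$ is an average of $k$ squared one-dimensional marginals, $\mathbb Eh_b(\bar Z)\le2\psi(b)$. This proves (R2), and (1.2) follows. For (1.3), use also $\mathbb E\max_i\|X_i\|_2^2\le bn+N\bar\tau(b)$. ∎

We turn to Theorem 2.1. Its assumptions remain true when $b$ increases. Replacing $b$ by $b+\alpha N\omega$, we may and do assume until the end of Section 4 that
$$N\omega\le b/\alpha=\Lambda.\tag{2.1}$$
We shall use (R2) through two consequences, valid for unit $v\in\operatorname{range}P$ and $s\ge t_k$:
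$$\mathbb E\langle X,v\rangle^2\mathbf 1\{\|PX\|_2^2>t_k\}\le\omega,\qquad \mathbb E\langle X,v\rangle^2\min(s,\|PX\|_2^2)\le s\omega.\tag{2.2}$$

Call a random set $B\subset\{1,\dots,N\}$ *sparse* if, for each $i$, the event $\{i\in B\}$ belongs to $\mathcal F_i$ and
$$\mathbb P_{i-1}\{i\in B\}\le p:=\tfrac43\,n^{\alpha/2}\omega/b.$$

**Proposition 2.2 (Regular vectors).** *For each sign $\sigma=\pm1$ there are a sparse set $B$ and a random variable $\Xi\ge0$ with $\mathbb E\Xi\le C\Lambda$ such that*
$$\max_{m\le N}\lambda_{\max}(\sigma S_m)\le\Xi+\Big\|\sum_{i\in B}X_iX_i^\top\Big\|.$$

**Proposition 2.3 (Exceptional vectors).** *Let $B$ be sparse, let $T>0$, and put $J=\sum_{i\le N}\|X_i\|_2^2\mathbf 1\{\|X_i\|_2^2>T\}$. There are $\Xi',D\ge0$ with $\mathbb E\Xi'\le C\Lambda$ and $\mathbb ED^2\le2N\omega T$ such that*
$$\Big\|\sum_{i\in B}X_iX_i^\top\Big\|\le\Xi'+2T+2D+4J.$$

**Proof of Theorem 2.1.** It suffices to bound $S^\sigma=\max_{0\le m\le N}\lambda_{\max}(\sigma S_m)$ for each sign. The two propositions give
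$$S^\sigma\le\Xi+\Xi'+2T+2D+4J.$$

For the tail bound we may assume $t\ge8\Lambda$. Take $T=t/8\ge b$. Markov's inequality and (R1) with $P=I$ give
$$\mathbb P\{S^\sigma>t\}\le\mathbb P\{\Xi+\Xi'>t/2\}+\mathbb P\{D>T\}+\mathbb P\{J>0\}\le\frac{C\Lambda}t+\frac{3N\omega}T .$$
By (2.1), this is the required bound.

For the expectation take $T=\Lambda$, so that $\mathbb ED\le\sqrt2\Lambda$. Let $m_i=\max_{j\le i}\|X_j\|_2^2$ and $m_0=0$. Then
$$\|X_i\|_2^2\mathbf 1\{\|X_i\|_2^2>T\}\le(m_i-m_{i-1})+m_{i-1}\mathbf 1\{\|X_i\|_2^2>T\}.$$
Summing and using (R1), we obtain $\mathbb EJ\le(1+N\omega/T)\,\mathbb Em_N\le2\,\mathbb Em_N$. ∎

## 3. The regular vectors

This section proves Proposition 2.2. Set
$$r=4/\alpha,\qquad q=r-1\ge3,\qquad g=16rb=64\Lambda.$$
Define the *soft edge* of a symmetric matrix $M$ by
$$\Phi(M)=\min_{u>\lambda_{\max}(M)}\Big\{u+\frac g{qn}\operatorname{tr}\big(g(uI-M)^{-1}\big)^q\Big\}.$$
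The expression in braces is strictly convex in $u$ and tends to infinity at both ends of the interval. At the unique minimizer $u$, put
$$G=g(uI-M)^{-1},\qquad\rho=G^r/n.$$
The derivative in $u$ vanishes there, which says that $\operatorname{tr}\rho=1$. Also $\Phi(M)>\lambda_{\max}(M)$ and $\Phi(0)=g(1+1/q)\le4g/3$.

**Lemma 3.1 (Shift of the soft edge).** *If $Y$ is symmetric and $\|G^{1/2}YG^{1/2}\|\le4b$, then*
$$\Phi(M+Y)\le\Phi(M)+\operatorname{tr}(\rho Y)+\frac rg\operatorname{tr}(\rho YGY).$$

*Proof.* Let $H=G^{1/2}YG^{1/2}/g$, so that $\|H\|\le1/(4r)$. Then $uI-M-Y\succ0$ and
$$g(uI-M-Y)^{-1}=G^{1/2}(I-H)^{-1}G^{1/2}.$$
The Lieb–Thirring inequality [4] states that $\operatorname{tr}(A_1^{1/2}A_2A_1^{1/2})^q\le\operatorname{tr}(A_1^qA_2^q)$ for $A_1,A_2\succeq0$ and real $q\ge1$.

For $|z|\le1/(4r)$ we have $(1-z)^{-r-1}\le2$, so Taylor's formula gives $(1-z)^{-q}\le1+qz+qrz^2$. Hence
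$$\operatorname{tr}\big(g(uI-M-Y)^{-1}\big)^q\le\operatorname{tr}G^q+q\operatorname{tr}(G^qH)+qr\operatorname{tr}(G^qH^2).$$
Multiply by $g/(qn)$ and use the same $u$ in the definition of $\Phi(M+Y)$. ∎

Next we specify the vectors to which the lemma will be applied. Let $P_0=I$. For $l\ge1$, let $P_l$ be the spectral projection of $G$ for the interval $[2^l,\infty)$; it may be zero. Write $k_l=\operatorname{rank}P_l$. Since $\operatorname{tr}G^r=n$, we have $k_l\le n2^{-rl}$. Thus
$$t_{k_l}\le16^{-l}b,\qquad G\preceq\sum_{l\ge0}2^{l+1}P_l.\tag{3.1}$$
The set of *regular* vectors is
$$\mathcal R(M)=\{x:\ \|P_lx\|_2^2\le4^{-l}b\ \text{ for all }l\ge0\}.$$
By (3.1),
$$x^\top Gx\le4b\qquad\text{for }x\in\mathcal R(M).\tag{3.2}$$

**Lemma 3.2 (Moments of the two parts).** *Fix $M$ and write $\mathcal R=\mathcal R(M)$. If $X$ satisfies (R1) and (R2), then:*

1. $\mathbb P\{X\notin\mathcal R\}\le p$;
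2. $\mathbb E\,XX^\top\mathbf 1\{X\notin\mathcal R\}\preceq3\omega I$;
3. $\mathbb E\,\|X\|_2^2XX^\top\mathbf 1\{X\in\mathcal R\}\preceq b\omega I$ *and* $\mathbb E\,(X^\top GX)XX^\top\mathbf 1\{X\in\mathcal R\}\preceq4b\omega I$.

*Proof.* (1) If $P_l\ne0$, then $t_1\le16^{-l}b$, that is, $4^l\le n^{\alpha/2}$. For such $l$, (R1) gives $\mathbb P\{\|P_lX\|_2^2>4^{-l}b\}\le4^l\omega/b$. Sum this geometric series.

(2) By (2.2) for the projection onto $v$,
$$\mathbb E\langle X,v\rangle^2\mathbf 1\{X\notin\mathcal R\}\le\omega+t_1p=\omega+\tfrac43n^{-\alpha/2}\omega\le3\omega.$$

(3) Fix $v$ and an $l$ with $P_l\ne0$. Let $P'$ project onto $\operatorname{range}P_l+\mathbb Rv$, and let $k'$ be its rank. For $l\ge1$ we have $k'\le2k_l$, so $t_{k'}\le2\cdot16^{-l}b\le4^{-l}b$. For $l=0$ we have $t_{k'}=b$. In both cases (2.2) applies and gives
$$\mathbb E\langle X,v\rangle^2\|P_lX\|_2^2\mathbf 1\{X\in\mathcal R\}\le\mathbb E\langle X,v\rangle^2\min\big(4^{-l}b,\|P'X\|_2^2\big)\le4^{-l}b\omega.$$
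The case $l=0$ is the first claim. For the second, multiply by $2^{l+1}$, sum over $l$, and use (3.1). ∎

**Proof of Proposition 2.2.** Start with $M_0=0$ and define recursively
$$W_i=X_iX_i^\top\mathbf 1\{X_i\in\mathcal R(M_{i-1})\},\qquad Y_i=\sigma(W_i-\mathbb E_{i-1}W_i),\qquad M_i=M_{i-1}+Y_i.$$
Let $B=\{i:X_i\notin\mathcal R(M_{i-1})\}$. This set is sparse by Lemma 3.2(1). By Lemma 3.2(2), for every $m\le N$,
$$\lambda_{\max}(\sigma S_m)\le\Phi(M_m)+3N\omega+\Big\|\sum_{i\in B}X_iX_i^\top\Big\|.\tag{3.3}$$

Let $G_i,\rho_i$ be the matrices associated with $M_{i-1}$. They are $\mathcal F_{i-1}$-measurable. By (3.2), both $G_i^{1/2}W_iG_i^{1/2}$ and its conditional expectation lie between $0$ and $4bI$. Lemma 3.1 therefore applies at every step and yields
$$\max_{m\le N}\Phi(M_m)\le\frac{4g}3+\max_{m\le N}\Big|\sum_{i\le m}\operatorname{tr}(\rho_iY_i)\Big|+\frac rg\sum_{i\le N}\operatorname{tr}(\rho_iY_iG_iY_i).\tag{3.4}$$
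Here we used that the terms of the last sum are nonnegative.

The variables $\operatorname{tr}(\rho_iY_i)$ are martingale differences. Since $\rho_i\preceq I$ and $\operatorname{tr}\rho_i=1$, Lemma 3.2(3) gives
$$\mathbb E_{i-1}\big(\operatorname{tr}\rho_iY_i\big)^2\le\mathbb E_{i-1}\|X_i\|_2^2\,(X_i^\top\rho_iX_i)\mathbf 1\{i\notin B\}\le b\omega.$$
By Doob's inequality, the middle term of (3.4) has expectation at most $2\sqrt{Nb\omega}\le2\Lambda$.

Again by Lemma 3.2(3),
$$\mathbb E_{i-1}Y_iG_iY_i\preceq\mathbb E_{i-1}W_iG_iW_i\preceq4b\omega I.$$
So the last term of (3.4) has expectation at most $N\omega/4$.

Let $\Xi$ be $3N\omega$ plus the right side of (3.4). Then $\mathbb E\Xi\le91\Lambda$, and (3.3) completes the proof. ∎

## 4. The exceptional vectors

We first show that a sparse set has few elements.

**Lemma 4.1 (Size of a sparse set).** *If $B$ is sparse and $\nu=|B|$, then $\mathbb E\,\nu t_\nu\le8\Lambda$.*

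*Proof.* Conditioning gives $\mathbb P\{i,j\in B\}\le p^2$ for $i<j$, so $\mathbb E\nu^2\le Np+(Np)^2\le(1+Np)^2$. By (2.1), $1+Np\le\frac73n^{\alpha/2}/\alpha$. Jensen's inequality now gives
$$\mathbb E\,\nu t_\nu=bn^{-\alpha}\,\mathbb E\nu^{1+\alpha}\le bn^{-\alpha}\Big(\frac{7n^{\alpha/2}}{3\alpha}\Big)^{1+\alpha}\le\frac{49}9\,\alpha^{-\alpha}\,\frac b\alpha\le8\Lambda.$$
We used $\alpha(1+\alpha)/2\le\alpha$ and $\alpha^{-\alpha}\le e^{1/e}$. ∎

**Proof of Proposition 2.3.** Let $Q_i$ be the orthogonal projection onto the span of $\{X_j:j\in B,\ j<i\}$. It is $\mathcal F_{i-1}$-measurable and has rank at most $\nu=|B|$. Put
$$V_i=X_i-Q_iX_i,\qquad a_i=\|Q_iX_i\|_2^2,\qquad\theta_i=t_{\operatorname{rank}Q_i}.$$
We have
$$X_iX_i^\top\preceq2V_iV_i^\top+2Q_iX_iX_i^\top Q_i.$$
The vectors $V_i$, $i\in B$, are mutually orthogonal. Therefore
$$\Big\|\sum_{i\in B}V_iV_i^\top\Big\|\le\max_i\|X_i\|_2^2\le T+J.$$

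Now consider the matrices $Q_iX_iX_i^\top Q_i$, $i\in B$. Those with $a_i\le\theta_i$ have total norm at most $\nu t_\nu$. Those with $a_i>T$ have total norm at most $J$. The sum of the others is dominated by $\sum_{i\le N}U_i$, where
$$U_i=Q_iX_iX_i^\top Q_i\,\mathbf 1\{\theta_i<a_i\le T\}.$$

If $Q_i=0$, then $U_i=0$. Otherwise (2.2) gives $\mathbb E_{i-1}U_i\preceq\omega I$, and (R1) bounds the Frobenius norm:
$$\mathbb E_{i-1}\|U_i\|_F^2\le\int_0^T2s\,\mathbb P_{i-1}\{a_i>\max(s,\theta_i)\}\,ds\le2\omega T.$$
Let $D=\|\sum_{i\le N}(U_i-\mathbb E_{i-1}U_i)\|_F$. Martingale differences are orthogonal, so $\mathbb ED^2\le2N\omega T$. Moreover, $\|\sum_iU_i\|\le N\omega+D$.

Collecting these bounds gives the proposition with $\Xi'=2\nu t_\nu+2N\omega$. Lemma 4.1 shows that $\mathbb E\Xi'\le18\Lambda$. ∎

This completes the proofs of Theorems 2.1 and 1.1.

## 5. The converse

The lower bounds rest on the following lemma about a single sample size. Its proof uses classical symmetrization arguments. Recall that $\delta=1/400$.

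**Lemma 5.1 (Consequences of a small error).** *Let $X$ be isotropic in $\mathbb R^k$. Suppose that an i.i.d. sample of size $N$ satisfies $\mathbb P\{\|\Sigma_N-I\|>\varepsilon\}\le\delta$, where $\varepsilon N\ge k$. Put $T=4\varepsilon N$.*

1. *We have $\mathbb P\{\|X\|_2^2>T\}\le10\delta/N$.*
2. *If $k=1$ and $\xi=X^2\mathbf 1\{X^2\le T\}$, then $\operatorname{Var}\xi\le8\varepsilon^2N$ and $0\le1-\mathbb E\xi\le5\varepsilon$.*
3. *If also $\mathbb E\|\Sigma_N-I\|\le\varepsilon$, then $\mathbb E\|X\|_2^2\mathbf 1\{\|X\|_2^2>T\}\le6\varepsilon$.*

*Proof.* Take an independent copy $(X_i')$ of the sample and put $\Delta_i=X_iX_i^\top-X_i'X_i'^\top$. These matrices are independent and symmetrically distributed. Lévy's inequality [10, Proposition 2.3] states that
$$\mathbb P\{\max_i\|\Delta_i\|>t\}\le2\,\mathbb P\Big\{\Big\|\sum_i\Delta_i\Big\|>t\Big\}.\tag{5.1}$$

(1) At $t=2\varepsilon N$, the right side of (5.1) is at most $4\delta$. Hence $N\,\mathbb P\{\|\Delta_1\|>2\varepsilon N\}\le-\log(1-4\delta)\le5\delta$. The event $\|X_1'\|_2^2\le2k$ has probability at least $1/2$. Together with $\|X_1\|_2^2>T$, it implies $\|\Delta_1\|>2\varepsilon N$. This proves (1).

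(2) Let $\xi_i,\xi_i'$ be the truncated squares of the two samples. By (1),
$$\mathbb P\Big\{\Big|\sum_i\xi_i-N\Big|>\varepsilon N\Big\}\le11\delta.\tag{5.2}$$
Put $L=\sum_i(\xi_i-\xi_i')$ and $s^2=\mathbb EL^2=2N\operatorname{Var}\xi$. Since $|\xi_i-\xi_i'|\le T$, we have $\mathbb EL^4\le3s^4+T^2s^2$.

If $s>T$, the Paley–Zygmund inequality gives $\mathbb P\{L^2>s^2/2\}\ge1/16$. On this event $|L|>2\varepsilon N$, which by (5.2) has probability at most $22\delta<1/16$. Thus $s\le T$, which is the variance bound.

Chebyshev's inequality now gives $|\sum_i\xi_i-N\mathbb E\xi|\le T$ with probability at least $1/2$. Comparing with (5.2), we obtain $N(1-\mathbb E\xi)\le T+\varepsilon N=5\varepsilon N$.

(3) Jensen's inequality and the integrated form of (5.1) give
$$\mathbb E\max_i\|X_i\|_2^2\le1+\mathbb E\max_i\|\Delta_i\|\le1+4\varepsilon N\le5\varepsilon N.$$
Restrict the left side to the disjoint events on which exactly one $\|X_i\|_2^2$ exceeds $T$. By (1), it is at least $(1-10\delta)N\,\mathbb E\|X\|_2^2\mathbf 1\{\|X\|_2^2>T\}$. This proves (3). ∎

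**Proof of Theorem 1.2.** The upper bounds, for adapted samples, follow from Theorem 1.1 applied to the vectors $PX_i$ in $\operatorname{range}P$. Passing to a marginal does not increase $\psi$, $\tau$ or $\bar\tau$. It remains to prove the lower bounds for i.i.d. samples.

*Step 1.* In any dimension $n\ge1$, let $\varepsilon\ge\max(\mathcal Q(K),K^{-1/2})$ and $b=8\varepsilon K$. We claim that
$$\tau(b)\le\varepsilon,\qquad\psi(b)\le8\varepsilon,\qquad\text{and}\quad\bar\tau(b)\le6\varepsilon\ \text{ if also }\varepsilon\ge\mathcal E(K).\tag{5.3}$$
Lemma 5.1 applies to each $k$-dimensional marginal and each $N\ge Kk$, since $\varepsilon K\ge1$.

Given $t\ge bk$, choose $N=\lfloor t/(4\varepsilon)\rfloor\ge t/(8\varepsilon)\ge Kk$. Part (1) gives $t\,\mathbb P\{\|PX\|_2^2>t\}\le80\delta\varepsilon\le\varepsilon$. This is the first claim.

For a one-dimensional marginal choose $N=\lceil K\rceil$, so that $T\le b$. Part (2) gives
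$$\mathbb Eh_b(\langle X,v\rangle^2)\le\frac{\mathbb E\xi^2}T+1-\mathbb E\xi\le2\varepsilon+\frac1{4\varepsilon N}+5\varepsilon\le8\varepsilon.$$
This is the second claim. The third follows from part (3) with $N=\lceil Kk\rceil$.

*Step 2.* We show that $\mathcal Q(K)\ge cK^{-1/2}$ when $n\ge2$. Since $\mathcal Q$ is nonincreasing, it suffices to consider $K\ge10^6$. Suppose that $\mathcal Q(K)\le\varepsilon:=10^{-3}K^{-1/2}$, and take $N=\lceil K\rceil$. Then $\varepsilon N\ge1$. Parts (1) and (2) of the lemma, with Chebyshev's inequality, give
$$\mathbb P\{|\langle X,v\rangle^2-1|>0.1\}<1/3\qquad\text{for every }v.$$
Apply this to $e_1$, $e_2$ and $(e_1+e_2)/\sqrt2$. We find real numbers $x,y$ such that $x^2$, $y^2$ and $(x+y)^2/2$ all lie in $[0.9,1.1]$. But the first two conditions force the third number to be at least $1.8$ or at most $0.01$, a contradiction.

*Step 3.* Markov's inequality gives $\mathcal Q(K)\le\mathcal E(K)/\delta$. By Step 2, we can use (5.3) with $\varepsilon=C\mathcal Q(K)$ for the first formula and with $\varepsilon=C\mathcal E(K)$ for the second. Since $b/K=8\varepsilon$, both lower bounds follow. ∎

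**Proof of Corollary 1.3.** By (1.4), $\bar\tau(b)\to0$ implies $\psi(b)\to0$. Also, $\psi(b)\to0$ is equivalent to uniform integrability of the squared one-dimensional marginals, by (1.4) and $z\mathbf 1\{z>b\}\le h_b(z)$. Sufficiency now follows from Theorem 1.1 applied to the marginals. Necessity follows from (5.3), whose constants do not depend on the dimension. ∎

## 6. Distributions with strong regularity

**Proof of Theorem 1.4.** Put $X_i'=X_i\mathbf 1\{\|X_i\|_2^2\le C_0n\}$ and $X_i''=X_i-X_i'$. Then $N(\Sigma_N-I)=S_N'+S_N''$, where the two martingales are formed from $X_i'$ and $X_i''$ as in Theorem 2.1.

*Short vectors.* Assumption (SR) remains true with $\theta=\min(\eta,1/2)$ in place of $\eta$. We apply Theorem 2.1 to $(X_i')$ with
$$\alpha=\theta/2,\qquad b=2C_0\sqrt{nN},\qquad\omega=3C_0\sqrt{n/N}.$$
Let $P$ have rank $k$ and write $a=\|PX_i'\|_2^2\le C_0n$. Since $N\ge n$, we have $t_k\ge2C_0k$.

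Condition (R1) is trivial for $t\ge C_0n$. If $t_k\le t<C_0n$, then $t_1<C_0n$, which forces $n^{-\alpha}\le\sqrt{n/N}$. Also $t\ge t_1\ge n^{1-\alpha}$. Hence
$$t\,\mathbb P_{i-1}\{a>t\}\le C_0t^{-\theta}\le C_0n^{-\theta(1-\alpha)}\le C_0n^{-\alpha}\le\omega.$$

For (R2), let $v\in\operatorname{range}P$. Isotropy of $X_i$ and (SR) give
$$
\begin{aligned}
\mathbb E_{i-1}\langle X_i',v\rangle^2a&\le C_0k+\mathbb E_{i-1}a^2\mathbf 1\{a>C_0k\}\le C_0k+\int_0^{C_0n}2C_0s^{-\theta}\,ds\\
&\le C_0k+4C_0^2n^{1-\theta}\le5C_0^2n(k/n)^\alpha\le\omega t_k.
\end{aligned}
$$
Theorem 2.1 therefore gives $\mathbb E\|S_N'\|\le CC_0\sqrt{nN}/\theta$.

*Long vectors.* For every $s>0$ we have $\mathbb P_{i-1}\{\|X_i''\|_2^2>s\}\le\min(1,C_0s^{-1-\eta})$. Split the summands at $\|X_i''\|_2^2=T$, where $T=N^{1/(1+\eta)}$. Bound the lower part by the second moment of its Frobenius norm, and the upper part by the triangle inequality. This gives
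$$\mathbb E\|S_N''\|\le\Big(N\int_0^T2s\min(1,C_0s^{-1-\eta})\,ds\Big)^{1/2}+2NC_0\Big(1+\frac1\eta\Big)T^{-\eta}.$$
In each of the cases $\eta<1$, $\eta=1$ and $\eta>1$, the right side is at most $C(C_0,\eta)NR_\eta(N)$. The upper bound is proved.

*Sharpness.* Let $X=(\zeta,\gamma_2,\dots,\gamma_n)$ have independent coordinates. Take the $\gamma_j$ standard normal and $\zeta$ symmetric, with
$$\mathbb P\{\zeta^2>t\}=(s_0/t)^{1+\eta}\qquad\text{for }t\ge s_0=\eta/(1+\eta).$$
Then $X$ is isotropic. For $P$ of rank $k$, the variable $\|PX\|_2^2$ is stochastically dominated by $2\zeta^2+2\chi_k^2$. Since $\mathbb P\{\chi_k^2>s\}\le e^{-s/8}$ for $s\ge4k$, assumption (SR) holds with $C_0$ depending only on $\eta$.

The $(1,1)$ entry of $\Sigma_N-I$ is $N^{-1}\sum_i(\zeta_i^2-1)$. After division by $R_\eta(N)$, it converges in distribution to a nondegenerate law. The limit is stable of index $1+\eta$ if $\eta<1$, and normal otherwise [7, Section XVII.5]. The expected absolute value of this entry is positive for each $N$, and so it is at least $c(\eta)R_\eta(N)$ for all $N$. Since $R_\eta(N)\ge N^{-1/2}$, this settles $n\le2$.

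For $n\ge3$, consider the entries $(j,n)$ with $2\le j<n$. Conditionally on the last coordinates of the sample, they are independent centered normal variables with variance $N^{-2}\sum_i\gamma_{i,n}^2$. Their Euclidean norm has expectation at least $c\sqrt{n/N}$, and it is at most $\|\Sigma_N-I\|$. Together, the two lower bounds prove the reverse inequality. ∎
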